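# Local Training on Curved Spaces: Acceleration in Hyperbolic Space, None on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) on manifolds relies on local computation to save communication. We study how much it can save for geodesically convex, $L$-smooth and arbitrarily heterogeneous losses, with a solution within distance $R$. Hyperbolic space and the manifold of positive definite matrices both obstruct first-order acceleration, but they behave in opposite ways in FL. In hyperbolic space, one local minimization per client removes the obstruction: our algorithm `RFedSearch` reaches error $\epsilon$ in $\tilde{\mathcal O}(\sqrt{LR/\epsilon})$ rounds, for any dimension and any number of clients. On positive definite matrices, two clients need $\tilde\Omega(LR^2/\epsilon)$ rounds in the worst case. This lower bound holds for every randomized protocol, with unlimited computation and messages exponentially longer than a matrix. One gradient step per round matches it up to a logarithm.

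## 1 Introduction

In FL, $n$ clients hold private losses $f_i$ and exchange messages with a server in order to minimize the average loss [1]. Li and Ma [2] posed this problem on a Riemannian manifold $\mathcal M$:
$$\min_{x\in\mathcal M} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$
Their algorithm `RFedSVRG` allows several local steps per round. For geodesically convex losses, however, they analyze only one local step, and obtain a rate of order $1/T$ after $T$ rounds. In Euclidean space the rate $1/T^2$ is attainable. Local training also reduces the dependence on the condition number $\kappa$ to $\sqrt\kappa$ there [3].

We ask whether such savings are possible on the two most common manifolds of nonpositive curvature. These are hyperbolic space and the manifold $\mathcal P_m$ of $m\times m$ positive definite matrices. A typical loss on $\mathcal P_m$ is that of robust covariance estimation,
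$$f_i(X)=\frac1{|Z_i|}\sum_{z\in Z_i}\log(z^\top X^{-1}z)+\frac1m\log\det X .$$
In hyperbolic space, a typical task is to find a robust center of embedded data.

First-order acceleration fails on both manifolds [4, 5]. This does not settle the federated question, because a client knows its whole loss. In fact, a single client can solve any of those hard instances without communicating.

### 1.1 Main Contributions

1. **Local training restores acceleration in hyperbolic space.** On every simply connected complete manifold of pinched negative curvature, `RFedSearch` finds an $\epsilon$-stationary point in $\tilde{\mathcal O}(\sqrt{L/\epsilon})$ rounds (Theorem 1). The radius $R$ enters through a single logarithm. This gives $\tilde{\mathcal O}(\sqrt{LR/\epsilon})$ rounds for function values and $\tilde{\mathcal O}(\sqrt\kappa)$ rounds under strong convexity.

2. **No protocol accelerates on positive definite matrices.** Every $T$-round protocol has worst-case error $\Omega(LR^2/(T\log T))$ on $\mathcal P_m$, with $R$ and $m$ polynomial in $T$ (Theorem 2). Under strong convexity, $\Omega(\kappa/\log\kappa)$ rounds are necessary (Theorem 3). Thus the rate $1/T$ of [2] cannot be improved, beyond a logarithm, by local steps, proximal steps, Hessians or exact Karcher means.

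### 1.2 Related Work

**Federated optimization.** Arjevani and Shamir [6] proved Euclidean round lower bounds at the accelerated rates, under a structural assumption on the algorithm. Riemannian methods with several local steps were analyzed in [7, 8]. Curvature-independent distributed guarantees are known under the stronger assumption of horospherical convexity [9]. Our lower bound needs no structural assumption. It is a reduction from pointer chasing [10, 11].

**Acceleration on manifolds.** Hamilton and Moitra [4] and Criscitiello and Boumal [5, 12] showed that first-order methods can need $\tilde\Omega(\kappa)$ queries when $R$ is of order $\kappa$. Recent bounds for hyperbolic space appear in [13, 14]. Accelerated methods such as [15, 16] pay a factor polynomial in $R$. Our Lemma 2 has a rate of this known type, and we prove it only to be self-contained.

The closest result to Theorem 1 is the fast hyperbolic localization of Criscitiello and Kim [17]. It requires horospherical convexity, which sums do not preserve. Our median rule comes from binary search on graphs [18]. The lower bound uses three classical devices: Brascamp–Lieb log-determinants [19], inf-convolution, and gluing by local maxima as for plurisubharmonic functions.

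## 2 Preliminaries on Riemannian Optimization and Communication

All manifolds are Hadamard, that is, complete, simply connected and nonpositively curved. "Convex" always means geodesically convex. We write $B(x,r)$ for a closed ball, $[x,y]$ for a geodesic segment and $P_{x\to y}$ for parallel transport. On $\mathcal P_m$ we use the affine-invariant distance $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$, and $X\#Y$ denotes the midpoint of $[X,Y]$.

**Definition 1 (Smoothness and convexity).** A differentiable function $f$ is $\mu$-strongly convex and $L$-smooth on a convex set if, for all $x,y$ in that set,
$$\frac\mu2d^2(x,y)\le f(y)-f(x)-\langle\operatorname{grad}f(x),\operatorname{Exp}_x^{-1}(y)\rangle\le\frac L2d^2(x,y).$$
Convexity is the case $\mu=0$. For $\mu>0$ we put $\kappa=L/\mu$.

**Definition 2 (Protocol).** In each round, every client sends one message. It may be any function of the client's loss, of all earlier messages, and of a shared random string. The output is any function of the messages and the random string.

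The server may therefore relay everything it receives, and all computation is free. In our algorithms, a message is one point or one tangent vector, in real arithmetic. In our lower bounds, a message has at most $B$ bits.

## 3 The RFedSearch Algorithm

In this section $\dim\mathcal M\ge2$ and the sectional curvature lies in $[-b^2,-1]$. Hyperbolic space is the case $b=1$. Hidden constants may depend on $b$. We use two consequences of negative curvature; bounds related to the second appear in [4, 12].

**Lemma 1.**

(a) Let $u,u'$ be the unit directions from $x$ to $y,y'\ne x$. Then $\|u-u'\|\le4e^{-d(x,[y,y'])}$.

(b) A function that is convex and $L$-smooth on $\mathcal M$ is $4L$-Lipschitz.

Each client first sends a minimizer $z_i$ of its own loss on $B(x_0,R)$. Suppose a point is far from all the segments $[x_0,z_i]$. By Lemma 1(a), all clients then pull it in almost the same direction, toward $x_0$. So a slightly regularized solution must lie near these segments, and the server can find it by binary search.

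Each search step solves a problem of logarithmic radius by the following momentum iteration. It starts with $v=0$ and costs one round per step:
$$y=\operatorname{Exp}_x(v),\quad g=\operatorname{grad}F(y),\quad x^+=\operatorname{Exp}_y(-\eta g),\quad v^+=(1-\nu)P_{y\to x^+}(P_{x\to y}v-\eta g).\tag{2}$$

**Lemma 2.** Let $F$ be convex and $L$-smooth on $\mathcal M$, with minimizer $x^*$. Suppose that $\{F\le F(x_0)\}\subset B(x^*,r)$ and that $F$ is $\mu$-strongly convex on $B(x^*,2r)$. Put
$$\zeta=1+2br,\qquad \eta=\min\Big\{\frac1{2L},\frac1{4\zeta\mu}\Big\},\qquad \nu=\sqrt{\zeta\eta\mu}.$$
Then the iterates of (2), started at $x_0$, satisfy $F(x_k)\le F(x_0)$ and
$$F(x_k)-F(x^*)\le2\Big(1+\frac{\nu}{9\zeta}\Big)^{-k}\big(F(x_0)-F(x^*)\big).$$

For $0<\epsilon\le L$, define
$$r_0=\log(64L/\epsilon)+4,\qquad \tilde f=f+\epsilon\sqrt{1+d^2(\cdot,x_0)},\qquad F_c=\tilde f+\omega(d(\cdot,c)),$$
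where $\omega(0)=0$ and
$$\omega'(u)=\frac{\epsilon}{r_0}\min\{u,13r_0\}+10L\min\{(u-r_0)_+,1\}.$$

> **Algorithm 1: Riemannian Federated Search (`RFedSearch`)**
>
> **Input:** $x_0,L,R,\epsilon$.
>
> 1. Each client $i$ sends a minimizer $z_i$ of $f_i$ over $B(x_0,R)$.
> 2. The server forms a multiset $\mathcal C$ of $\lceil R\rceil+1$ equally spaced points on each $[x_0,z_i]$, endpoints included.
> 3. The server picks a minimizer $c\in B(x_0,R)$ of $\sum_{z\in\mathcal C}d(\cdot,z)$.
> 4. Run (2) on $F_c$ from $c$ for $Cr_0^2\sqrt{L/\epsilon}$ rounds, where $C$ is a large constant. Call the result $\hat y$.
> 5. If $\|\operatorname{grad}f(\hat y)\|\le3\epsilon$, output $\hat y$. Otherwise keep only the points $z\ne c$ of $\mathcal C$ with $\angle_c(z,\hat y)\le\pi/3$, and return to Step 3.

## 4 Convergence analysis and lower bounds

**Assumption 1.** Each $f_i$ is convex and $L$-smooth on $\mathcal M$, and $f$ has a minimizer $x^*$ with $d(x_0,x^*)\le R$.

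No similarity between the clients is assumed.

**Theorem 1 (Pinched negative curvature).** Let $\mathcal M$ be as in Section 3. Let Assumption 1 hold with $R\ge1$, and let $0<\epsilon\le L$. Algorithm 1 outputs $\hat y$ with $\|\operatorname{grad}f(\hat y)\|\le3\epsilon$ after
$$\mathcal O\Big(\sqrt{L/\epsilon}\;\log^2\frac{2L}\epsilon\;\log\frac{2LR}\epsilon\Big)$$
rounds. Consequently:

(a) an error $f(\hat y)-f(x^*)\le\epsilon'$, where $\epsilon'\le LR$, is reached in $\tilde{\mathcal O}(\sqrt{LR/\epsilon'})$ rounds;

(b) if $f$ is also $\mu$-strongly convex on $B(x^*,1)$, an error $\epsilon'\le\mu$ is reached in $\mathcal O\big(\sqrt\kappa\,[\log^2(2\kappa)\log(2\kappa R)+\log(\mu/\epsilon')]\big)$ rounds.

Up to logarithms, the bound in (a) is smaller than the Euclidean accelerated bound $\sqrt{LR^2/\epsilon'}$ by a factor $\sqrt R$. We now turn to $\mathcal P_m$, with $x_0=I$.

**Theorem 2 (Positive definite matrices, convex).** There are absolute constants $c,C>0$ with the following property. Let $T,B\ge2$ be integers, and let
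$$L>0,\qquad R\ge CT^4\sqrt{\log B},\qquad m\ge CT^4R^2.$$
For every two-client protocol with $T$ rounds and $B$-bit messages, there is an instance on $\mathcal P_m$ satisfying Assumption 1 on which, with probability at least $1/3$, the output satisfies
$$f(\hat X)-\min f\ge \frac{c\,LR^2}{T\log T}.$$

For example, one can take $B\approx e^{\sqrt m}$ with $m$ and $R$ polynomial in $T$.

**Theorem 3 (Positive definite matrices, strongly convex).** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $B\ge2$ and $m\ge\kappa^{10}\log B$. Put $\rho=\lfloor\kappa/30\rfloor$ and $\mathcal D=\{X:e^{-2\rho}I\preceq X\preceq e^{2\rho}I\}$. Consider two clients whose losses are $L$-smooth and $\mu$-strongly convex on $\mathcal D$, with $L/\mu\le\kappa$. Suppose that a protocol with $B$-bit messages finds, on every such instance and with probability at least $2/3$, a point $\hat X\in\mathcal D$ with
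$$f(\hat X)-\min_{\mathcal D}f\le\tfrac1{20}\big(f(I)-\min_{\mathcal D}f\big).$$
Then it uses at least $c\kappa/\log\kappa$ rounds.

**Remark 1 (Tightness).** Let $\mathcal D$ be compact and convex, and let the server move from $x$ to a minimizer over $y\in\mathcal D$ of
$$\langle\operatorname{grad}f(x),\operatorname{Exp}_x^{-1}(y)\rangle+\tfrac L2d^2(x,y).$$
When the constraint is inactive, this is `RFedSVRG` with one local step. Compare with the point at fraction $t$ of $[x,x^*]$. The optimality gap $\Delta$ then satisfies
$$\Delta^+\le(1-t)\Delta+\tfrac12(Lt^2-\mu t)\,d^2(x,x^*).$$
With $\mathcal D=B(x_0,R)$ and $t=2/(k+2)$ at step $k$, this gives $\mathcal O(LR^2/T)$. With $t=1/\kappa$ it gives the rate $(1-1/\kappa)^T$. So Theorems 2 and 3 are tight up to one logarithm.

## 5 The hard instance

The clients hold maps $\pi_1,\pi_2:[N]\to[N]$. These define a path $a_1=1$, with $a_{t+1}=\pi_1(a_t)$ for odd $t$ and $a_{t+1}=\pi_2(a_t)$ for even $t$. Following this path takes many rounds.

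We read a matrix as the covariance of a linear recursion along the path. Each client is charged for the log-determinant of every second group of residuals. The total loss is small only if a large initial variance is carried along the entire path. Hashing keeps the matrix size logarithmic in $N$.

**Parameters.** Fix integers $\rho,K,N,q$, with $K\ge2$ and $\rho$ above a large absolute constant, such that
$$200K\log\rho\le\rho,\qquad q\ge6\rho^4\log N.\tag{3}$$
Put $w=\rho^4$, $p=1+Kw$, $\lambda=\rho^{-20}$ and $\theta=1/(10\rho)$, and let $m\ge pq$. Then $p\le\rho^5$, $K\le\rho/200$ and $\lambda^{2K}\ge e^{-\rho/5}$.

Fix public maps $h_1,\dots,h_q:[N]\to[w]$ such that any $a\ne a'$ satisfy $h_j(a)=h_j(a')$ for at most $2q/w$ indices $j$. Such maps exist: for random maps, a given pair fails with probability at most $e^{-q/(3w)}\le N^{-2}$ by Chernoff's bound.

**Cells and routings.** We use $q$ diagonal blocks of size $p$, followed by a padding block of size $m-pq$. The coordinates of $\mathbb R^p$ are called *cells*. Level $0$ has the single cell $0$. Level $t\in[K]$ has the cells $(t,c)$, $c\in[w]$. A *node* $(t,a)\in[K]\times[N]$ occupies the cell $(t,h_j(a))$ in block $j$.

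Let $\mathcal L_1$ be the set of even levels in $[K]$, and $\mathcal L_2$ the set of odd levels. Client $i$ *owns* the nodes $(t,a)$ with $t+1\in\mathcal L_i$. A *routing* $\psi$ of client $i$ consists of maps $\psi_{j,t}:[w]\to[w]$, for $j\in[q]$ and $t\ge1$ with $t+1\in\mathcal L_i$. It *respects* an owned node $(t,a)$ if
$$\psi_{j,t}(h_j(a))=h_j(\pi_i(a))\quad\text{for all but at most }q/\rho\text{ blocks }j.$$

In block $j$, the residuals of $x\in\mathbb R^p$ at levels $1$ and $t+1$ are
$$x_{1,c}-\lambda\,\mathbf 1[c=h_j(1)]\,x_0,\qquad x_{t+1,c}-\lambda\sum_{c':\,\psi_{j,t}(c')=c}x_{t,c'}.$$
Let $W=W^\psi_{i,j}$ be the matrix such that $W^\top x$ lists the residuals at the levels in $\mathcal L_i$. Its rows at these levels form an identity matrix, so $\|Wz\|\ge\|z\|$. For $Y\in\mathcal P_p$, put
$$g^\psi_{i,j}(Y)=\log\det(W^\top YW)-\tfrac12\log\det Y+\tfrac p8.\tag{4}$$

**Scores.** Let $\Lambda_i\in\mathcal P_p$ be diagonal, with entries $e^{-1/2}$ on the levels in $\mathcal L_i$ and $e^{1/2}$ elsewhere. Let $\bar\Lambda_i=\operatorname{diag}(\Lambda_i,\dots,\Lambda_i,I)\in\mathcal P_m$. Let $\Omega_i$ be the set of $Y=\operatorname{diag}(Y_1,\dots,Y_q,I)$ such that
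$$Y\succeq e^{-1}I,\qquad d(Y,\bar\Lambda_i)\le2\rho\sqrt q,\qquad\sum_{c\text{ in level }t}\big(\log(Y_j)_{cc}-1\big)_+\le2\rho\tag{5}$$
for all $j\in[q]$ and $0\le t\le K$. This set is compact and convex (see Lemma 5).

Fix a smooth nondecreasing function $s$ with $s=0$ on $(-\infty,2]$ and $s=1$ on $[3,\infty)$. The *score* of a node is
$$\sigma_{t,a}(Y)=\frac1q\sum_{j=1}^q s\big(\log(Y_j)_{c_jc_j}\big),\qquad c_j=(t,h_j(a)).$$
Let $\mathcal A_i(Y,\alpha)$ be the set of routings of client $i$ that respect every owned node of score at least $\alpha$.

**Losses.** Let $\delta_1(X,Y)\ge\dots\ge\delta_m(X,Y)$ be the logarithms of the eigenvalues of $X^{-1}Y$. Put
$$H(X,Y)=\sum_k\varphi(\delta_k(X,Y)),\qquad \varphi(u)=\begin{cases}u^2/2,&|u|\le3/2,\\ 3|u|/2-9/8,&|u|>3/2.\end{cases}$$
We use the same notation for single blocks. Define
$$\Phi_i^\psi(Y)=\sum_{j=1}^qg_{i,j}^\psi(Y_j)-\frac{q}{\rho^{10}}\sum_{\substack{(t,a)\text{ owned by }i\\ \text{not respected by }\psi}}s\Big(1+\frac{\sigma_{t,a}(Y)}\theta\Big)+\frac{d^2(Y,\bar\Lambda_i)}{2\rho^4},\tag{6}$$
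$$G_i(Y)=\max_{\psi\in\mathcal A_i(Y,3\theta)}\Phi_i^\psi(Y),\qquad F_i(X)=\min_{Y\in\Omega_i}\big[G_i(Y)+H(X,Y)\big].\tag{7}$$
The loss $F_i$ depends only on $\pi_i$ and public data. Let $F=(F_1+F_2)/2$.

The family $\mathcal A_i(Y,3\theta)$ changes with $Y$, so convexity is the delicate point. It holds because a constraint is switched on only where it is already inactive.

**Lemma 3.** Each $F_i$ is convex and $5/2$-smooth on $\mathcal P_m$. The function $F$ has a minimizer in $B(I,3\rho\sqrt q)$.

**Lemma 4.**

(a) There is $X^\star$ with $F(X^\star)\le-0.45\rho q$, $d(X^\star,I)\le(\rho+1)\sqrt q$ and $e^{-1}I\preceq X^\star\preceq e^{\rho+1}I$. Also $F(I)\le q$.

(b) We have $F\ge-(\rho+2)q$. If $F(X)\le-0.3\rho q$, then each client can compute, from $X$ and its own map, a list of at most $30\rho^3$ nodes that contains $(t,a_t)$ for every $t\in[K]$.

## 6 Conclusions

Whether local training saves communication depends on the manifold. In hyperbolic space it reduces the cost of a large radius to a logarithm when the goal is a stationary point. On positive definite matrices it gains at most a logarithm over gradient steps in the worst case.

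We do not prove that the rate in Theorem 1 is optimal. Theorems 2 and 3 use matrix sizes polynomial in the number of rounds, and the two clients' gradients are very dissimilar. They do not determine the complexity on $\mathcal P_m$ for fixed $m$ or for bounded gradient dissimilarity.

## Appendix A. Detailed Preliminary Results

On a Hadamard manifold, the distance is jointly convex and $\frac12d^2(\cdot,z)$ is $1$-strongly convex. If the curvature is at least $-b^2$, its Hessian is at most $1+b\,d(\cdot,z)$. If the curvature is at most $-1$, the manifold is CAT($-1$) [20].

Geodesics of $\mathcal P_m$ have the form $Ae^{tV}A^\top$ with $V$ symmetric, and their speed is $\|V\|_F$. The mean $\#$ is monotone in both arguments, and it commutes with congruences and exterior powers [21]. The next two lemmas are standard matrix analysis.

**Lemma 5.** Let $W$ have $p$ rows and full column rank, and let $\ell_W(Y)=\log\det(W^\top YW)$.

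(a) Along a geodesic of speed $\|V\|_F$, we have $0\le\ddot\ell_W\le\|V\|_F^2$. If $W$ has one column, then also $|\dot\ell_W|\le\|V\|_F$.

(b) The values of $\ell_W-\frac12\log\det$ at $X$ and $Y$ differ by at most $\frac12\|\delta(X,Y)\|_1$.

(c) Suppose $Y\succeq e^{-1}I$, and all singular values of $W$ and $W'$ are at least $1$. Then $|\ell_W(Y)-\ell_{W'}(Y)|\le4p\|Y^{1/2}(W-W')\|_{\rm op}$.

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $A^\top W$. At $t=0$,
$$\dot\ell_W=\operatorname{tr}(\Pi V),\qquad\ddot\ell_W=\|(I-\Pi)V\Pi\|_F^2.$$
Since any point of the geodesic can be taken as $t=0$, this gives (a). It also gives (b), because $\|\Pi-I/2\|_{\rm op}=1/2$. For (c), let $\alpha=\|Y^{1/2}(W-W')\|_{\rm op}$. Then $\|Y^{1/2}W'z\|\le(1+\sqrt e\,\alpha)\|Y^{1/2}Wz\|$ for all $z$, and the same holds with $W$ and $W'$ exchanged. Take determinants. ∎

**Lemma 6.** Let $\varphi$ be any even convex function with $1$-Lipschitz derivative. Then $H(X,Y)=\sum_k\varphi(\delta_k(X,Y))$ is jointly convex. Moreover, $H(\cdot,Y)$ is $(1+M)$-smooth on any convex set on which all $|\varphi'(\delta_k)|\le M$.

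*Proof.* If $Y\preceq\alpha X$ and $Y'\preceq\alpha'X'$, then $Y\#Y'\preceq\sqrt{\alpha\alpha'}\,X\#X'$. Apply this to all exterior powers, noting that equality holds for determinants. It follows that $\delta(X\#X',Y\#Y')$ is majorized by $\frac12(\delta(X,Y)+\delta(X',Y'))$. Karamata's inequality and the convexity of $\varphi$ give joint convexity.

For smoothness, use a congruence to assume $Y=I$ and $X=\operatorname{diag}(e^{u_k})$. Suppose first that $\varphi$ is smooth and the $u_k$ are distinct. Along $X^{1/2}e^{tV}X^{1/2}$, second-order eigenvalue perturbation gives
$$\dot u_k=V_{kk},\qquad \ddot u_k=\sum_{l\ne k}V_{kl}^2\coth\frac{u_k-u_l}2.$$
Hence
$$\ddot H=\sum_k\varphi''(u_k)V_{kk}^2+\sum_{k\ne l}\frac{\varphi'(u_k)-\varphi'(u_l)}2\coth\Big(\frac{u_k-u_l}2\Big)V_{kl}^2\le(1+M)\|V\|_F^2,$$
where we used $\coth x\le1+1/x$ for $x>0$. The general case follows by continuity and by mollifying $\varphi$. ∎

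We quote one result from communication complexity.

**Pointer chasing bound** ([11], improving [10]). Let two players hold independent uniformly random maps $\pi_1,\pi_2:[N]\to[N]$, and define $a_t$ as in Section 5. Suppose a protocol uses at most $k-1$ alternating messages, starting with player 1, and finds the parity of $a_{k+1}$ with probability at least $2/3$. Then it communicates $\Omega(N/k)-\mathcal O(k\log N)$ bits.

## Appendix B. Proofs

We begin with the results for pinched negative curvature.

**Proof of Lemma 1.** (a) In the hyperbolic plane, a segment at distance $D$ from a point subtends an angle $\alpha$ with $\sin(\alpha/2)\le1/\cosh D$. Passing from $xyy'$ to its comparison triangle decreases neither the angle at $x$ nor the distance from $x$ to the opposite side. So $\|u-u'\|=2\sin(\alpha/2)\le4e^{-d(x,[y,y'])}$.

(b) Let $\operatorname{grad}f(x)=Gu$ with $\|u\|=1$ and $G\geq 0$, and let $u'\perp u$ be a unit vector. Put $y_\pm=\operatorname{Exp}_x(-u\pm u')$, and let $z$ be their midpoint. Smoothness and convexity give
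$$f(x)-G\,d(x,z)\le f(z)\le\max_\pm f(y_\pm)\le f(x)-G+L.$$
The two sides at $x$ have length $\sqrt2$ and meet at a right angle. So $D=d(y_+,y_-)$ satisfies $\cosh D\ge\cosh^2\sqrt2$. The CAT($-1$) inequality gives
$$\cosh d(x,z)\le\frac{\cosh\sqrt2}{\cosh(D/2)}<1.29<\cosh\frac34.$$
Thus $G\le4L$. ∎

**Proof of Lemma 2.** Write $\Delta=F-F(x^*)$ and $\phi=\frac12d^2(\cdot,x^*)$, and abbreviate $\operatorname{grad}$ by $\nabla$. For one step of (2), put
$$v'=P_{x\to y}v,\qquad u=v'-\eta g,\qquad S=\|u\|^2+\eta^2\|g\|^2,\qquad E=\eta\Delta(x)+\tfrac12\|v\|^2.$$
We have $F(x^+)\le F(y)-\frac34\eta\|g\|^2$ and $F(y)\le F(x)+\langle g,v'\rangle$. Since $\nu\le1/2$, these give
$$E^+\le E-\tfrac\nu2\|u\|^2-\tfrac14\eta^2\|g\|^2\le E-\tfrac\nu2S.\tag{8}$$
Hence $F(x)\le F(x_0)$ and $\|v\|^2\le2\eta\Delta(x_0)\le r^2$ at every step. So $x$, $y$ and $x^+$ lie in $B(x^*,2r)$, where $0\preceq\operatorname{Hess}\phi\preceq\zeta$. Therefore
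$$\begin{aligned}\phi(x^+)&\le\phi(x)+\langle u,\nabla\phi(y)\rangle+\tfrac\zeta2\eta^2\|g\|^2,\\ \langle P_{y\to x^+}u,\nabla\phi(x^+)\rangle&\le\langle u,\nabla\phi(y)\rangle+\zeta\eta\|u\|\|g\|,\\ \langle v',\nabla\phi(y)\rangle&\le\langle v,\nabla\phi(x)\rangle+\zeta\|v\|^2.\end{aligned}$$
Also $\|v\|^2\le2S$, and strong convexity gives $\langle g,\nabla\phi(y)\rangle\ge\Delta(y)+\mu\phi(y)$. Define
$$\Psi=\nu\phi(x)+\langle v,\nabla\phi(x)\rangle+\frac{8\zeta}\nu E.$$
Combining the inequalities above with (8) gives
$$\Psi-\Psi^+\ge\eta\Delta(y)+\eta\mu\phi(y)+\zeta S.$$

Since $|\langle v,\nabla\phi\rangle|\le\nu\phi+\|v\|^2/(2\nu)$, we have
$$\frac{7\zeta}\nu E\le\Psi\le2\nu\phi(x)+\frac{9\zeta}\nu E.$$
Now use $\phi(x^+)\le2\phi(y)+\eta^2\|g\|^2$, $E^+\le\eta\Delta(y)+\frac12\|u\|^2$ and $\nu^2=\zeta\eta\mu$. They yield $\Psi^+\le\frac{9\zeta}\nu(\Psi-\Psi^+)$, so $\Psi$ contracts by the factor $(1+\frac{\nu}{9\zeta})^{-1}$. Initially $v=0$ and $\mu\phi\le\Delta$, so $\Psi\le\frac{9\zeta}\nu\eta\Delta(x_0)$. The claim follows. ∎

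**Proof of Theorem 1.** The function $\tilde f$ is convex, $\mathcal O(L)$-smooth and $5L$-Lipschitz. It has a minimizer $\tilde x$. Since $f(x^*)\le f(\tilde x)$, we have $d(x_0,\tilde x)\le d(x_0,x^*)\le R$. Call a point of $\mathcal C$ *good* if it is within $r_0-3$ of $\tilde x$.

*Step 1: there are at least $n\epsilon/(64L)$ good points.* This is clear if $d(x_0,\tilde x)<1$. Otherwise let $u_0$ be the unit direction from $\tilde x$ to $x_0$. Stationarity of $\tilde x$ gives $\langle\operatorname{grad}f(\tilde x),u_0\rangle\ge\epsilon/2$.

Let $D_i=d(\tilde x,[x_0,z_i])$. If $z_i\ne\tilde x$, let $u_i$ be the unit direction from $\tilde x$ to $z_i$. Since $f_i(z_i)\le f_i(\tilde x)$, convexity gives $\langle\operatorname{grad}f_i(\tilde x),u_i\rangle\le0$. Lemma 1 now gives
$$\langle\operatorname{grad}f_i(\tilde x),u_0\rangle\le16Le^{-D_i},$$
and this also holds when $z_i=\tilde x$. So the average of $e^{-D_i}$ is at least $\epsilon/(32L)$. Hence at least a fraction $\epsilon/(64L)$ of the clients have $D_i\le\log(64L/\epsilon)$. Each of them contributes a good point.

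*Step 2: the inner problem.* The function $F_c$ is convex and $\mathcal O(L)$-smooth on $\mathcal M$. It is $(\epsilon/r_0)$-strongly convex on $B(c,13r_0)$. Since $\omega(u)\ge10L(u-r_0-1)$, the set $\{F_c\le F_c(c)\}$ lies in $B(c,2r_0+2)$.

Let $y$ be the minimizer of $F_c$. Lemma 2 applies with $r=5r_0$, and we run (2) with its parameters. Then $\zeta/\nu=\mathcal O(r_0\sqrt{L/\epsilon})$, and the initial gap is $\mathcal O(Lr_0)$. So Step 4 of the algorithm brings the gap below a small constant times $\epsilon^3/(L^2r_0)$. This ensures
$$\|\operatorname{grad}F_c(\hat y)\|\le\epsilon/2,\qquad d(\hat y,y)\le\epsilon/(22L).$$
The function $\omega'$ is $11L$-Lipschitz and $\omega'(r_0)=\epsilon$. If $d(c,y)\le r_0$, then $\omega'(d(c,\hat y))\le3\epsilon/2$. In that case $\|\operatorname{grad}f(\hat y)\|\le3\epsilon$ and the algorithm stops.

*Step 3: good points survive.* Suppose the algorithm does not stop, so that $d(c,y)>r_0$. Since $\omega$ is strictly increasing, $y$ is the point of the convex set $\{\tilde f\le\tilde f(y)\}$ nearest to $c$. This set contains $[y,\tilde x]$.

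For a good point $z$, each of the segments $[\hat y,y]$, $[y,\tilde x]$ and $[\tilde x,z]$ is therefore at distance at least $3$ from $c$. By Lemma 1(a), the unit directions from $c$ to $\hat y$ and to $z$ differ by at most $12e^{-3}<1$. So $z$ is kept.

*Step 4: the multiset shrinks.* Consider the one-sided derivative of $\sum_{z\in\mathcal C}d(\cdot,z)$ at $c$ toward $\hat y$. It is nonnegative. Each kept point contributes at most $-1/2$, and every other point contributes at most $1$. So at most two thirds of the points are kept.

Initially $|\mathcal C|\le3nR$. By Steps 1 and 3, the algorithm stops after $\mathcal O(\log(2LR/\epsilon))$ searches. This proves the round bound.

For (a), convexity gives $f(\hat y)-f(x^*)\le3\epsilon(2R+2r_0+2)$. Take $\epsilon$ to be a small constant times $\epsilon'/(R\log(2LR/\epsilon'))$.

For (b), take $\epsilon=\mu/6$. Then $d(\hat y,x^*)\le1/2$ and $f(\hat y)-f(x^*)\le\mu/8$. Hence $\{f\le f(\hat y)\}\subset B(x^*,1/2)$. Finish by applying Lemma 2 to $f$ from $\hat y$, with $r=1/2$. ∎

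We now turn to the hard instance. Call a node *visible* at $Y$ if its score is at least $\theta$.

**Lemma 7.** At any $Y\in\Omega_i$, each level has fewer than $30\rho^2$ visible nodes. The function $G_i$ is well defined, continuous and convex on $\Omega_i$. For every routing $\psi$,
$$\Big|\Phi_i^\psi(Y)-\sum_jg_{i,j}^\psi(Y_j)\Big|\le q.\tag{9}$$

*Proof.* *Few nodes are visible.* Suppose $k=30\rho^2$ nodes of one level are visible. We have $s(u)\le\min\{1,(u-1)_+\}$. By (5), in each block the sum of their values of $s$ is at most $2\rho$ plus the number of colliding pairs. Averaging over the blocks gives
$$3\rho=k\theta\le2\rho+k^2/w=2\rho+900,$$
which is false for large $\rho$.

So there are at most $30\rho^3$ visible nodes in all. Invisible nodes contribute nothing to (6), and (9) follows. Any node shares its cell with another visible node in at most $60q/\rho^2$ blocks. Routing each owned visible node correctly in the remaining blocks shows that $\mathcal A_i(Y,\theta)\ne\emptyset$.

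*Each $\Phi_i^\psi$ is convex on $\Omega_i$.* Take a unit-speed geodesic in $\Omega_i$. The squared speeds of its blocks sum to $1$. Lemma 5(a) therefore gives $|\dot\sigma_{t,a}|=\mathcal O(q^{-1/2})$ and $|\ddot\sigma_{t,a}|=\mathcal O(1/q)$. So the middle term of (6) has second derivative of size
$$\mathcal O(\rho^{-10}\cdot\rho^3\cdot\theta^{-2})=\mathcal O(\rho^{-5}).$$
The last term has second derivative at least $\rho^{-4}$. The first term is convex by Lemma 5(a), since $\log\det$ is affine along geodesics.

*Every maximizer of $\Phi_i^\psi(Y)$ over $\mathcal A_i(Y,4\theta)$ lies in $\mathcal A_i(Y,2\theta)$.* Suppose a maximizer $\psi$ does not respect an owned node $(t,a)$ with score in $[2\theta,4\theta)$. Call a block *free* if the diagonal entry of $Y$ at this node's cell is at most $e^3$ and no other visible node occupies that cell. At most $4\theta q+60q/\rho^2\le q/\rho$ blocks are not free.

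In every free block, reset $\psi_{j,t}(h_j(a))$ to $h_j(\pi_i(a))$. The new routing respects $(t,a)$, and the status of all other visible nodes is unchanged. So it belongs to $\mathcal A_i(Y,4\theta)$, and the middle term of (6) increases by $q\rho^{-10}$.

In a free block, only one row of $W$ changes, and $\|Y_j^{1/2}(W-W')\|_{\rm op}\le\sqrt2e^{3/2}\lambda$. By Lemma 5(c), $g^\psi_{i,j}$ changes by at most $26p\lambda\le\rho^{-14}$. Thus $\Phi_i^\psi(Y)$ strictly increases, which is a contradiction.

*Gluing.* Fix $Y^0\in\Omega_i$. For $Y\in\Omega_i$ near $Y^0$, all scores differ from those at $Y^0$ by less than $\theta$. Hence
$$\mathcal A_i(Y,2\theta)\subset\mathcal A_i(Y^0,3\theta)\subset\mathcal A_i(Y,4\theta).$$
By the previous step, the maxima over the two outer families are equal, and both equal $G_i(Y)$. So near $Y^0$, the function $G_i$ is the maximum of the fixed finite family of convex functions indexed by $\mathcal A_i(Y^0,3\theta)$. It is therefore continuous and locally convex along geodesics, hence convex. ∎

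**Proof of Lemma 3.** By Lemmas 6 and 7, $F_i$ is a partial minimum of a jointly convex function over a convex set, so it is convex. Let $Y$ attain the minimum in (7) at $X$. The $5/2$-smooth function $G_i(Y)+H(\cdot,Y)$ lies above $F_i$ and touches it at $X$. Since $F_i$ is convex, it is differentiable at $X$ with the same gradient, and it inherits the quadratic upper bound.

Next fix $Y^1\in\Omega_1$ and $Y^2\in\Omega_2$, and let $Z=Y^1\#Y^2$. The geodesic symmetry $X\mapsto ZX^{-1}Z$ exchanges $Y^1$ and $Y^2$, and it preserves $H$ because $\varphi$ is even. So the convex function $H(\cdot,Y^1)+H(\cdot,Y^2)$ is minimized at $Z$. By compactness of $\Omega_1\times\Omega_2$, some minimizer of $F$ is such a midpoint. By convexity of the distance, it lies within $2\rho\sqrt q$ of $\bar\Lambda_1\#\bar\Lambda_2$. This last point is at distance $\sqrt q/2$ from $I$. ∎

**Proof of Lemma 4(a).** In block $j$, the *path cells* are $c_0=0$ and $c_t=(t,h_j(a_t))$. Put
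$$U=I-\lambda\sum_{t=1}^Ke_{c_t}e_{c_{t-1}}^\top,\qquad v=U^{-1}e_0=\sum_{t=0}^K\lambda^te_{c_t},\qquad E=\operatorname{diag}(e^\rho,1,\dots,1).$$
For client $i$, define
$$X^\star_j=U^{-1}EU^{-\top},\qquad Y_j^\circ=U^{-1}\Lambda_iU^{-\top},\qquad Y_j=U^{-1}E\Lambda_iU^{-\top}=Y_j^\circ+e^{1/2}(e^\rho-1)vv^\top.$$
Assemble $X^\star$ and $Y$ from these blocks, with the identity as padding.

Since $\|U^{-1}-I\|_{\rm op}\le2\lambda$, the stated bounds on $X^\star$ hold. Likewise $e^{-1}I\preceq Y_j^\circ\preceq eI$ and $d(Y_j,\Lambda_i)\le\rho+1$. The diagonal entries of $Y_j$ are at most $e$ off the path, and lie in $[e^3,e^{\rho+1}]$ on it. So $Y\in\Omega_i$, and every node $(t,a_t)$ has score $1$. All $\delta_k(X_j^\star,Y_j)$ equal $\pm1/2$, so $H(X^\star,Y)=pq/8$.

Let $W^\star$ consist of the columns of $U^\top$ at the levels in $\mathcal L_i$, and let $g^\star$ be (4) with this matrix. Direct computation gives
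$$g^\star(Y_j^\circ)=-\tfrac p8,\qquad g^\star(Y_j)=-\tfrac p8-\tfrac\rho2.$$
Take any $\psi\in\mathcal A_i(Y,3\theta)$. Its matrix $W$ in block $j$ satisfies $\|W-W^\star\|_{\rm op}\le2\lambda\sqrt p$. There are two cases.

- If $\psi$ routes all owned path nodes correctly in block $j$, then $v^\top(W-W^\star)=0$. So $\|Y_j^{1/2}(W-W^\star)\|_{\rm op}\le2\lambda\sqrt{ep}$, and Lemma 5(c) gives $g_{i,j}^\psi(Y_j)\le-\frac p8-\frac\rho2+1$.
- In any block, Lemma 5(b) and (c) give $g_{i,j}^\psi(Y_j)\le g_{i,j}^\psi(Y_j^\circ)+\frac\rho2\le-\frac p8+\frac\rho2+1$.

The first case fails in at most $Kq/\rho$ blocks. By (9),
$$F_i(X^\star)\le q(-\rho/2+K+2)\le-0.45\rho q.$$

Finally, take $Y=\bar\Lambda_i$ in (7). The last two terms of (6) vanish, and $H(I,\bar\Lambda_i)=pq/8$. Comparing with $\lambda=0$ in Lemma 5(c) gives $g_{i,j}^\psi(\Lambda_i)\le-p/8+1$. So $F_i(I)\le q$. ∎

**Proof of Lemma 4(b).** Let $S_j$ be the diagonal matrix equal to $-1$ on block $j$ and $1$ elsewhere. Conjugation by $S_j$ fixes $\Omega_i$ pointwise, so it preserves $F_i$. Replace $X$ by $X\#(S_jXS_j)$ for $j=1,\dots,q$ in turn. This public operation makes $X$ block diagonal and does not increase $F$.

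Let $Y^i$ and $\psi^i$ attain the minimum and the maximum in (7). Client $i$ lists the nodes whose score at $Y^i$ is at least $3\theta$. By Lemma 7 there are at most $30\rho^3$ of them. Put
$$y_j=\sum_{i=1}^2\big[g_{i,j}^{\psi^i}(Y^i_j)+H(X_j,Y_j^i)\big].$$
The padding block contributes a nonnegative amount to $H$, so (9) gives
$$\sum_jy_j\le2F(X)+2q.\tag{10}$$

Fix a block $j$. Let $U$ map $x$ to the vector consisting of $x_0$ and all residuals for the routings $\psi^1,\psi^2$. This matrix is unit triangular. The vector $v=U^{-1}e_0$ has exactly one nonzero entry at each level $t$, equal to $\lambda^t$. Its cell $\hat c_t$ is found by following the two routings from $h_j(1)$. Fischer's inequality and Cramer's rule, applied to $UX_jU^\top$, give
$$\sum_{i=1}^2\Big[g_{i,j}^{\psi^i}(X_j)-\frac p8\Big]\ge\log\big((UX_jU^\top)^{-1}\big)_{00}=\log(v^\top X_j^{-1}v).$$

Let $\beta_i=(\|\delta(X_j,Y_j^i)\|_\infty-1)_+$. Our function $\varphi$ satisfies $\varphi(u)-\frac{|u|}2+\frac18\ge(|u|-1)_+$. With Lemma 5(b), this gives
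$$y_j\ge\log(v^\top X_j^{-1}v)+\beta_1+\beta_2.$$
By the Cauchy–Schwarz inequality, $\lambda^{2t}\le(X_j)_{\hat c_t\hat c_t}\,v^\top X_j^{-1}v$. Also $Y_j^i\succeq e^{-\beta_i-1}X_j$. Therefore
$$\log(Y_j^i)_{\hat c_t\hat c_t}\ge-y_j+2t\log\lambda-1\qquad(i=1,2,\ \ 0\le t\le K).\tag{11}$$
For $t=0$, (5) and (11) give $-y_j\le2\rho+2$. With (10), this proves $F\ge-(\rho+2)q$.

Now suppose $F(X)\le-0.3\rho q$. By (10), the average of $-y_j$ is at least $\rho/2$. Call block $j$ *deep* if $-y_j\ge\rho/4$. The fraction of deep blocks is at least $(\rho/4)/(2\rho+2)\ge1/9$. In a deep block, the right side of (11) is at least $\rho/4-\rho/5-1\ge3$.

We show by induction on $t$ that $(t,a_t)$ is on both lists. Suppose this holds for all earlier path nodes. Each of them is then respected by its owner's routing. So $\hat c_t=(t,h_j(a_t))$ outside at most $Kq/\rho\le q/200$ blocks; for $t=1$ this holds in every block. The score of $(t,a_t)$ at both $Y^1$ and $Y^2$ is therefore at least $1/9-1/200\ge3\theta$. ∎

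**Proof of Theorem 2.** Put
$$K=2T+4,\qquad\rho=\lceil C_0T\log T\rceil,\qquad N=(\rho B)^{10},\qquad q=\lfloor R^2/(9\rho^2)\rfloor.$$
Choose the absolute constant $C_0$ large, and then $C$ large. The hypotheses then give (3), $q\ge R^2/(18\rho^2)$ and $m\ge pq$. By Lemma 3, the losses $f_i=\frac{2L}5F_i$ satisfy Assumption 1.

Suppose that, for all $\pi_1,\pi_2$, the protocol has error at most $LR^2/(300\rho)$ with probability at least $2/3$. In that event $F(\hat X)-\min F\le0.15\rho q$, so $F(\hat X)\le-0.3\rho q$ by Lemma 4(a).

Both clients know $\hat X$. Add one round in which each client sends its list from Lemma 4(b), together with the value of its map at each listed node. These messages determine $a_1,\dots,a_K$.

The $T+1$ rounds can be simulated by $2T+2=K-2$ alternating messages. Their total length is $2TB+\mathcal O(\rho^3\log N)$ bits. Since $N=(\rho B)^{10}$ and $\rho$ is large, this contradicts the pointer chasing bound with $k=K-1$. ∎

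**Proof of Theorem 3.** Suppose the protocol uses $T\le c\kappa/\log\kappa$ rounds. Put $K=2T+4$, $N=(\rho B)^{10}$ and $q=\lceil6\rho^4\log N\rceil$. For small $c$ and large $\kappa$, (3) holds and $pq\le m$. Let
$$f_i=F_i+\tfrac\mu2d^2(\cdot,I),\qquad\mu=\frac1{10\rho}.$$
By Lemma 6 with $\varphi(u)=u^2/2$, the function $\frac12d^2(\cdot,I)$ is $(1+2\rho)$-smooth on $\mathcal D$. So each $f_i$ is $3$-smooth and $\mu$-strongly convex on $\mathcal D$, and $3/\mu\le\kappa$.

By Lemma 4, $X^\star\in\mathcal D$, $\min_{\mathcal D}f\le-0.39\rho q$, and the initial gap is at most $(\rho+3)q$. A successful output therefore satisfies
$$F(\hat X)\le f(\hat X)\le-0.39\rho q+\frac{(\rho+3)q}{20}\le-0.3\rho q.$$
The reduction in the proof of Theorem 2 now gives the same contradiction. ∎
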